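\documentclass[10pt,reqno]{article}

\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\ii}{{\mathrm i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\title{Stability of Doubly Indexed Linear Systems\\ at the Numerical Radius Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Fornasini--Marchesini system
\[ x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1}, \]
with $A,B\in\mathcal M_n(\C)$ and bounded boundary data, is asymptotically stable when the numerical radii satisfy $r(A)+r(B)<1$. We ask what happens when the sum equals one, and find that the answer depends on how the sum is divided. If $r(A)=r(B)=1/2$, the system is always Lyapunov stable. For every other division into two positive parts there is an unstable $2\times2$ system, and every unstable system, of any size, amplifies boundary data by a factor of exact order $N^{1/8}$ on the $N\times N$ square. The reason is a rigidity theorem: a dispersive wave must agree to third order with a Lax--Wendroff scheme whose Courant number is the ratio of the two radii. We also treat the operator radii $r_\tau$, $1\le\tau\le2$, which join the norm to the numerical radius. For $\tau<2$, every matrix system at the threshold is Lyapunov stable. Yet for each $\tau$ and each division into positive parts, the largest amplification over all matrix sizes is $N^{(1-\sqrt{2-\tau})/4+o(1)}$.
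\end{abstract}

\section{Introduction}

Given two matrices $A,B\in\mathcal M_n(\C)$, let $\mathcal S(A,B)$ be the system
\begin{equation}\label{FM}
x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1}\qquad(i,j\ge1),
\end{equation}
with bounded sequences $\{x_{i,0}\}$ and $\{x_{0,j}\}$ prescribed on the axes. The model is due to Fornasini and Marchesini \cite{FM}. Bourget and McMillen \cite{BM1} recently studied it in this setting and showed that it is asymptotically stable exactly when the spectral radius satisfies $\rho(z_1A+z_2B)<1$ on the closed bidisk. Among the consequences are two tests that examine $A$ and $B$ separately. The first is $\|A\|+\|B\|<1$. The second is $r(A)+r(B)<1$, where $r$ is the numerical radius.

When equality holds in the first test, the system is still Lyapunov stable, that is, bounded data give bounded solutions \cite[Proposition~5.5]{BM1}. We ask whether this is true of the second test. A remark in \cite{BM1} describes the range $r(A)+r(B)\ge1$ as inconclusive, but the unstable examples offered there have sums $1.5$ and $1.1$. The case of equality does not seem to have been examined.

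In one dimension the answer is classical: $r(A)\le1$ implies $\|A^k\|\le2$, by Berger's power inequality. This underlies the use of the numerical radius in the $\ell^2$ theory of difference schemes; see \cite{GT}. In two dimensions the answer depends on how the sum is divided. Fix $a,b>0$ with $a+b=1$, assume $r(A)\le a$ and $r(B)\le b$, and let $\Gamma_N$ be the largest factor by which \eqref{FM} amplifies boundary data on the $N\times N$ square. We prove the following.
\begin{itemize}
\item If $a=b$, the system is Lyapunov stable (Theorem~\ref{balanced}). There is nevertheless no analogue of Berger's constant: for each $n\ge3$, the supremum of $\Gamma_N$ over these pairs has order $N^{1/4}$ (Theorem~\ref{quarter}).
\item If $a\ne b$, then either the system is Lyapunov stable or $\Gamma_N$ has order $N^{1/8}$. The second case occurs for every such $a,b$ (Theorem~\ref{unbalanced}). For $a=1/3$ and $b=2/3$ it occurs for
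\[ A=\frac13\begin{bmatrix}0&2\\0&0\end{bmatrix},\qquad B=\frac16\begin{bmatrix}3&-1\\3&3\end{bmatrix}. \]
\item The norm and the numerical radius are the endpoints $r_1$ and $r_2$ of the scale of operator radii $r_\tau$. If one of our two hypotheses holds with $r_\tau$ in place of $r$, for some $1\le\tau<2$, then the system is Lyapunov stable whatever $a$ and $b$ are (Theorem~\ref{fixedsize}).
\item For $1\le\tau\le2$, the supremum of $\Gamma_N$ over pairs of all sizes with $r_\tau(A)\le a$ and $r_\tau(B)\le b$ is $N^{(1-\sqrt{2-\tau})/4+o(1)}$ (Theorem~\ref{anysize}).
\end{itemize}

The closest earlier work is \cite{BM2}, where Lyapunov stability is shown to be equivalent to power boundedness of two transfer matrices in the Wiener algebra, and all $2\times2$ systems are classified. Such power bounds have a long history in numerical analysis. Thom\'ee \cite{Th} characterized them for scalar difference schemes, and Serdyukova \cite{Se} for systems; see \cite{Be} for recent work on vectorial schemes. In the scalar case they fail when dispersion appears at a lower order than dissipation. The resulting growth rates, including the exponent $1/8$ for the Lax--Wendroff scheme, are also classical \cite{He,BTW}. Our Fourier estimates come from this literature. Operator radii of tuples have been studied in dilation theory \cite{KV,Po}, though not, to our knowledge, in connection with maximum-norm bounds.

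The criteria just mentioned start from the local expansions of the eigenvalues. They do not say which expansions are compatible with bounds on $A$ and $B$ separately, and that is the main point here. Theorem~\ref{rigid} shows that the numerical radius bounds permit only one dispersive expansion. To third order, it is that of the Lax--Wendroff scheme with Courant number $b/a$, run backwards in time. At Courant number one this scheme is an exact shift, which explains the special role of $a=b$.

The paper is arranged as follows.
\begin{itemize}
\item Section~2 fixes the notation, and Section~3 collects the preliminary estimates.
\item Section~4 proves the rigidity theorem.
\item Section~5 treats the numerical radius threshold, first for $a=b$ and then for $a\ne b$.
\item Section~6 treats operator radii, first for a fixed matrix size and then for arbitrary size.
\end{itemize}
Section~7 lists the questions that remain.

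\section{Definitions}

We use the Euclidean norm on $\C^n$ and the induced matrix norm. Inner products are linear in the first argument, $\re M=(M+M^*)/2$, and $\T$ is the unit circle. The numerical radius $r(A)=\max_{\|x\|=1}|\langle Ax,x\rangle|$ satisfies $\rho(A)\le r(A)\le\|A\|\le2r(A)$. The letters $c,C$ denote positive constants that may change from line to line. We write $f_N\asymp g_N$ if $cg_N\le f_N\le Cg_N$ for all large $N$.

\begin{defn}
The \emph{amplification} $\Gamma_N(A,B)$ is the supremum of $\|x_{i,j}\|$ over $1\le i,j\le N$ and over all solutions of \eqref{FM} whose boundary vectors have norm at most one. The system is \emph{Lyapunov stable} if $\sup_N\Gamma_N(A,B)<\infty$, and \emph{unstable} otherwise.
\end{defn}

By linearity this agrees with the definition in \cite{BM1}. Throughout the paper,
\[ 0<a<1,\qquad b=1-a,\qquad v=b/a, \]
and
\[ \K_n(a)=\{(A,B)\in\mathcal M_n(\C)^2:\ r(A)\le a,\ r(B)\le b\}. \]
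When convenient we write $(A_1,A_2)=(A,B)$ and $(a_1,a_2)=(a,b)$. For a pair in $\K_n(a)$, put
\[ L(z)=I-z_1A-z_2B,\qquad G(w)=(I-wB)^{-1}A,\qquad H(w)=(I-wA)^{-1}B. \]
The \emph{transfer matrix} $G$ is analytic for $|w|<1/b$, and we write $G(w)^m=\sum_{k\ge0}G_{m,k}w^k$. Since $H$ is the transfer matrix of $(B,A)\in\K_n(b)$, results about $G$ also apply to $H$.

For $0<a'<1$ and $b'=1-a'$, the \emph{reweighted pair} $\bigl(\frac{a'}aA,\frac{b'}bB\bigr)$ belongs to $\K_n(a')$. The coefficients of the $m$th power of its transfer matrix are
\begin{equation}\label{reweight}
(a'/a)^m(b'/b)^k\,G_{m,k}.
\end{equation}

For a possibly rectangular matrix function $F(w)=\sum_{k\in\Z}F_kw^k$ on $\T$, set
\[ \|F\|_W=\sup_{\|u\|=1}\sum_k\|F_k^*u\|. \]
This is the norm of convolution with $(F_k)$ on bounded vector sequences, so it is submultiplicative. For scalar functions it is the usual Wiener norm.

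\begin{defn}
Let $1\le\tau\le2$, and put $\delta=2-\tau$ and $\theta=\tau-1$. The \emph{operator radius} $r_\tau$ is the positively homogeneous function for which $r_\tau(S)\le1$ means
\begin{equation}\label{tau1}
\delta\|Sx\|^2+2\theta\,|\langle Sx,x\rangle|\le\tau\|x\|^2\qquad(x\in\C^n).
\end{equation}
\end{defn}

This is the standard description of the operators with a unitary $\tau$-dilation \cite{SF,Ho}. Expanding the square shows that \eqref{tau1} is equivalent to
\begin{equation}\label{tau2}
\delta\|x-zSx\|^2\le2\re\langle x-zSx,x\rangle\qquad(x\in\C^n,\ z\in\T).
\end{equation}
In particular $r_1=\|\cdot\|$, $r_2=r$, and $r\le r_\tau$.

\section{Preliminary results}

We use the following factorization theorem of Ando \cite{An}.

\begin{lem}[Ando]\label{ando}
Let $M,S\in\mathcal M_n(\C)$, with $M$ Hermitian and $2|\langle Sx,x\rangle|\le\langle Mx,x\rangle$ for all $x$. Then there are $U,V\in\mathcal M_n(\C)$ such that $U^*U+V^*V=M$ and $V^*U=S$.
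\end{lem}

Ando's statement is the case $M=I$. The case $M>0$ follows by congruence, and the general case by a limit.

In this section and the next, $(A,B)\in\K_n(a)$. We fix matrices with
\[ U_l^*U_l+V_l^*V_l=2a_lI,\qquad V_l^*U_l=A_l\qquad(l=1,2). \]
These give a sum-of-squares formula for $\re L(z)$. The important point is that its polarized form can be expressed through $\langle x,x'\rangle$, up to errors that vanish with the squares.

\begin{lem}\label{twopoint}
Let $z,z'\in\C^2$ and $x,x'\in\C^n$. Put $e_l=(V_l-z_lU_l)x$ and $e_l'=(V_l-z_l'U_l)x'$. Then
\begin{equation}\label{diag}
2\re\langle L(z)x,x\rangle=\sum_{l=1}^2\Bigl(\|e_l\|^2+(1-|z_l|^2)\|U_lx\|^2\Bigr).
\end{equation}
If $\zeta_l=z_l\overline{z_l'}\ne-1$ for $l=1,2$, then
\begin{equation}\label{polar}
\langle L(z)x,x'\rangle+\langle x,L(z')x'\rangle
=\sum_{l=1}^2\Bigl(\langle e_l,e_l'\rangle+\frac{1-\zeta_l}{1+\zeta_l}\bigl(2a_l\langle x,x'\rangle-R_l\bigr)\Bigr),
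\end{equation}
where $R_l=\langle e_l,V_lx'\rangle+z_l\langle U_lx,e_l'\rangle$.
\end{lem}

\begin{proof}
The left side of \eqref{polar} is the sum over $l$ of
\[ 2a_l\langle x,x'\rangle-z_l\langle U_lx,V_lx'\rangle-\overline{z_l'}\langle V_lx,U_lx'\rangle
=\langle e_l,e_l'\rangle+(1-\zeta_l)\langle U_lx,U_lx'\rangle. \]
Taking $(z',x')=(z,x)$ gives \eqref{diag}. Also $\langle V_lx,V_lx'\rangle=\zeta_l\langle U_lx,U_lx'\rangle+R_l$, so
\[ 2a_l\langle x,x'\rangle=(1+\zeta_l)\langle U_lx,U_lx'\rangle+R_l. \]
Eliminating $\langle U_lx,U_lx'\rangle$ gives \eqref{polar}.
\end{proof}

Part (b) of the next lemma is a quantitative form, for our class, of \cite[Theorem~3.1]{BM2}.

\begin{lem}\label{reduce}
\textup{(a)} $\|G(w)^m\|\le2$ for all $w\in\T$ and $m\ge0$.

\textup{(b)} We have $\Gamma_N\le\max_{m\le N}\|G^m\|_W+\max_{m\le N}\|H^m\|_W$. Conversely,
\[ \Gamma_N\ge\max\{\|G^m\|_W,\|H^m\|_W\}-C\qquad(1\le m\le cN), \]
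where $c$ and $C$ depend only on $a$.
\end{lem}

\begin{proof}
(a) Let $x_m=G(w)^mx_0$, so that $(I-wB)x_m=Ax_{m-1}$. Then
\begin{equation}\label{energy}
a\|x_m\|^2\le\re\langle(I-wB)x_m,x_m\rangle\le\|U_1x_{m-1}\|\,\|V_1x_m\|.
\end{equation}
It follows that $\|U_1x_m\|^2+\|V_1x_m\|^2=2a\|x_m\|^2\le\|U_1x_{m-1}\|^2+\|V_1x_m\|^2$. Hence $\|U_1x_m\|$ is nonincreasing, and \eqref{energy} gives $a\|x_m\|^2\le2a\|x_0\|\|x_m\|$.

(b) If all $x_{i,0}$ vanish, the series $X_i(w)=\sum_{j\ge1}x_{i,j}w^j$ satisfy $X_i=GX_{i-1}$. By symmetry and linearity, the general solution is
\[ x_{i,j}=\sum_{k<j}G_{i,k}x_{0,j-k}+\sum_{k<i}H_{j,k}x_{i-k,0}. \]
This gives the upper bound. It also gives $\Gamma_N\ge\sum_{k<N}\|G_{m,k}^*u\|$ for $1\le m\le N$ and $\|u\|=1$. By (a) and \eqref{reweight} with $a'=a/2$, we have $\|G_{m,k}\|\le2^{m+1}(b/b')^k$, where $b'>b$. Thus the terms with $k\ge N$ have a bounded sum when $m\le cN$. The argument for $H$ is the same.
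\end{proof}

We record two standard Fourier estimates; see \cite{BTW}. A function of $y$ supported in an interval of length less than $2\pi$ is regarded as a function of $e^{\ii y}\in\T$.

\begin{lem}\label{fourier}
Let $f\not\equiv0$ be a smooth scalar function supported in such an interval.
\begin{enumerate}
\item[(a)] For $\sigma\in\R$ and $0<h\le1$, we have $\|e^{\ii\sigma y}f\|_W^2\le C\bigl(h^{-1}\|f\|_2^2+h\|f'\|_2^2\bigr)$.
\item[(b)] If $\psi$ is real and smooth with $|\psi''|\ge\Lambda$ on the interval, then $\|e^{\ii\psi}f\|_W\ge c\,\Lambda^{1/2}\|f\|_2^2/\|f'\|_1$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), apply the Cauchy--Schwarz inequality with weights $1+h^2(k-\sigma)^2$, and then Parseval's identity. For (b), van der Corput's lemma bounds each Fourier coefficient of $e^{\ii\psi}f$ by $C\Lambda^{-1/2}\|f'\|_1$, while the squared moduli of the coefficients sum to $\|f\|_2^2/2\pi$.
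\end{proof}

Call $(z,x)\in\T^2\times\C^n$ an \emph{$\varepsilon$-wave} if $\|x\|=1$ and $\|L(z)x\|\le\varepsilon$. Let $E(\varepsilon)\subset\T$ be the set of coordinates $z_2$ of all $\varepsilon$-waves, and let $|E(\varepsilon)|$ be its Lebesgue measure.

\begin{Prop}\label{sublevel}
Let $0\le\beta\le1/2$, and let $J\subset(0,1)$ be a compact interval with $a$ in its interior. Suppose that for every $a'\in J$ the reweighted pair satisfies $|E(\varepsilon)|\le M\varepsilon^\beta$ for all $\varepsilon>0$. Then
\[ \|G^m\|_W\le CM^{1/2}\,m^{1/4-\beta/2}\qquad(m\ge1), \]
where $C$ depends only on $a$ and $J$.
\end{Prop}

\begin{proof}
We first bound the powers by the resolvent, as in the Gearhart--Pr\"uss argument. Fix $w\in\T$, put $G=G(w)$, and let $\sigma\le3$ be the minimum of $\|L(z,w)x\|$ over $|z|=\|x\|=1$. Suppose $\sigma>0$. Then $\rho(G)<1$, and
\[ R(z)=(I-zG)^{-1}=L(z,w)^{-1}(I-wB) \]
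has norm at most $3/\sigma$ on $\T$. With $s=1-\sigma/6$, the identity $R(z)=\bigl(I+(1-s)zR(z)G\bigr)R(sz)$ gives $\|R(z)x\|\le2\|R(sz)x\|$. For a unit vector $x$, Parseval's identity and Lemma~\ref{reduce}(a) now give
\[ m\|G^mx\|^2\le4\sum_{k\ge0}\|G^kx\|^2\le16\sum_{k\ge0}s^{2k}\|G^kx\|^2\le\frac{384}\sigma. \]
Thus $\|G(w)^m\|^2>t$ implies $w\in E(384/(mt))$. Integrating over $0<t<4$, we obtain
\begin{equation}\label{L2}
\int_\T\|G(w)^m\|^2\,|dw|\le CMm^{-\beta}.
\end{equation}
The same bound holds for each reweighted pair with $a'\in J$.

Take $b'=be^{\pm h}$ with $h=cm^{-1/2}$, where $c$ is so small that $a'\in J$. Then $\log(a'/a)=\mp vh+O(h^2)$, so the factor in \eqref{reweight} is comparable to $e^{\pm h(k-vm)}$. Parseval's identity and \eqref{L2} for these two pairs yield
\[ \sum_ke^{2h|k-vm|}\|G_{m,k}^*u\|^2\le CMm^{-\beta}\qquad(\|u\|=1). \]
Since $\sum_ke^{-2h|k-vm|}\le Cm^{1/2}$, the Cauchy--Schwarz inequality finishes the proof.
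\end{proof}

\section{Dispersive branches}

Let $w_0\in\T$, and let $\lambda_0\in\T$ be an eigenvalue of $G(w_0)$. For small $y>0$, the eigenvalues of $G(w_0e^{\ii y})$ near $\lambda_0$ can be written as
\begin{equation}\label{branch}
\lambda(y)=\lambda_0\exp\bigl(\ii vy-\phi(y)\bigr),\qquad\phi(0)=0,
\end{equation}
where $\phi$ is a convergent power series in $y^{1/q}$ for some integer $q\ge1$ \cite[Chapter~II]{Ka}.

Each such branch has an eigenvector $x(y)$ that is also a convergent power series in $y^{1/q}$, with $\|x(0)\|=1$ and $\langle x(y),x(0)\rangle=1$. To obtain one, solve the eigenvector equation over the field of meromorphic germs, multiply by a power of $y^{1/q}$, and normalize.

\begin{defn}
The branch \eqref{branch} is \emph{dispersive} if
\begin{equation}\label{disp}
\phi(y)=\ii\gamma y^\nu+O(y^{\nu+1})
\end{equation}
for some integer $\nu\ge1$ and some real $\gamma\ne0$.
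\end{defn}

The following proposition is a sufficient condition of the Thom\'ee--Serdyukova type \cite{Th,Se}. For simple eigenvalues and finitely many critical points, see also \cite[Theorem~4.2]{BM2}. We need it without these restrictions, so we include a proof.

\begin{Prop}\label{thomee}
If $G$ has no dispersive branch, then $\sup_m\|G^m\|_W<\infty$.
\end{Prop}

\begin{proof}
By a partition of unity, it suffices to bound $\|\chi(y)G(w_0e^{\ii y})^m\|_W$ for each $w_0\in\T$ and each smooth $\chi$ supported close enough to $y=0$.

Near $y=0$, an analytic matrix function is analytically similar to a block diagonal one, with one block for each distinct eigenvalue at $y=0$ \cite[Chapter~II]{Ka}. Such a similarity changes the localized Wiener norms by a bounded factor. We may therefore consider one block $F(y)$, where $F(0)$ has the single eigenvalue $\lambda_0$. If $|\lambda_0|<1$, then $F^m$ and its derivative decay exponentially, and Lemma~\ref{fourier}(a) applies to each entry.

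If $|\lambda_0|=1$, then Lemma~\ref{reduce}(a) forces $F(0)=\lambda_0I$. Hence $F(y)=\lambda_0e^{\ii vy}e^{-K(y)}$, where $K$ is analytic, $K(0)=0$, and
\begin{equation}\label{semigroup}
\|e^{-sK(y)}\|\le C\qquad(s\ge0,\ y\text{ real and small}).
\end{equation}
We argue by induction on the size of $K$. If $K\equiv0$, use Lemma~\ref{fourier}(a) with $h=1$ and $\sigma=vm$. Otherwise write $K(y)=y^\nu K_1(y)$ with $K_1(0)\ne0$. If $K_1(0)$ has two distinct eigenvalues, we split $K_1$ into blocks and apply the induction hypothesis.

Suppose then that $K_1(0)$ has the single eigenvalue $\kappa$. Putting $s=t|y|^{-\nu}$ in \eqref{semigroup} and letting $y\to0^\pm$, we see that $e^{-tK_1(0)}$ and $e^{-t(-1)^\nu K_1(0)}$ are bounded for $t\ge0$. If $\re\kappa=0$, this forces $K_1(0)=\kappa I$ with $\kappa\ne0$. Every eigenvalue of $K(y)$ is then $\kappa y^\nu+O(y^{\nu+1})$, which gives a dispersive branch. Therefore $\re\kappa>0$, and $\nu$ is even.

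It follows that $\|e^{-sK(y)}\|\le Ce^{-csy^\nu}$ near $y=0$. By Duhamel's formula,
\[ \|\partial_ye^{-mK(y)}\|\le Cm|y|^{\nu-1}e^{-cmy^\nu}. \]
Lemma~\ref{fourier}(a), with $h=m^{-1/\nu}$ and $\sigma=vm$, gives the required bound.
\end{proof}

We now determine which dispersive branches can occur.

\begin{theo}\label{rigid}
Let $(A,B)\in\K_n(a)$. If $a=b$, then $G$ has no dispersive branch. If $a\ne b$, every dispersive branch has the form
\begin{equation}\label{LW}
\lambda(y)=\lambda_0\exp\Bigl(\ii vy+\ii\,\frac{v^3-v}6\,y^3+O(y^4)\Bigr).
\end{equation}
\end{theo}

\begin{proof}
Consider a branch satisfying \eqref{disp}. With $z(y)=(1/\lambda(y),w_0e^{\ii y})$, we have $L(z(y))x(y)=0$. We apply Lemma~\ref{twopoint} at the two parameters $y=t^q$ and $y'=s^q$, where $t,s\ge0$ are small. All the quantities in that lemma are convergent power series in the real variables $t$ and $s$.

By \eqref{diag},
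\[ \|e_1\|^2+\|e_2\|^2=(e^{2\re\phi}-1)\|U_1x\|^2=O(t^{q(\nu+1)}). \]
So there is an integer $k$ with $2k>q\nu$ such that $t^k$ divides $e_1,e_2$ and $s^k$ divides $e_1',e_2'$. In particular $R_1$ and $R_2$ lie in the ideal $(t^k,s^k)$.

Put $\Delta=y-y'$ and $\Phi=\phi(y)+\overline{\phi(y')}$. Then $\zeta_1=e^{-\ii v\Delta+\Phi}$ and $\zeta_2=e^{\ii\Delta}$, whence
\[ \frac{1-\zeta_1}{1+\zeta_1}=\ii\tan\frac{v\Delta}2-\frac{u_0\Phi}2,\qquad\frac{1-\zeta_2}{1+\zeta_2}=-\ii\tan\frac\Delta2. \]
Here and below, $u_0,u_1,u_2$ are power series with constant term one. Let $\mathcal I$ be the ideal generated by the homogeneous polynomials $t^ks^k$, $\Delta t^k$ and $\Delta s^k$. The left side of \eqref{polar} vanishes, so after division by $a$ that identity gives
\[ u_0\Phi\Bigl(\langle x,x'\rangle-\frac{R_1}{2a}\Bigr)\equiv2\ii\,\langle x,x'\rangle\Bigl(\tan\frac{v\Delta}2-v\tan\frac\Delta2\Bigr)\pmod{\mathcal I}. \]
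The right side is identically zero if $v=1$. In all cases we conclude that
\begin{equation}\label{ideal}
u_1\Phi-\ii\mu u_2\Delta^3\in\mathcal I,\qquad\mu=\frac{v^3-v}{12}.
\end{equation}

Let $d=\nu$ if $\mu=0$, and $d=\min\{\nu,3\}$ otherwise. The homogeneous part of degree $qd$ of the series in \eqref{ideal} is $\ii\Delta\,Q(t^q,s^q)$, where
\[ Q(y,y')=\gamma\,\mathbf 1_{\{d=\nu\}}\sum_{j=0}^{\nu-1}y^j(y')^{\nu-1-j}-\mu\,\mathbf 1_{\{d=3\}}(y-y')^2. \]
This part belongs to $\mathcal I$, because $\mathcal I$ has homogeneous generators. Since $qd<2k$, the generator $t^ks^k$ does not contribute, and so $Q(t^q,s^q)\in(t^k,s^k)$.

Now consider the middle monomial $y^{\lfloor(d-1)/2\rfloor}(y')^{\lceil(d-1)/2\rceil}$. Its degrees in $t$ and in $s$ are both at most $qd/2<k$, so its coefficient in $Q$ must vanish. That coefficient is
\[ \begin{cases}\gamma&\text{if }\mu=0\text{ or }\nu<3,\\ 2\mu&\text{if }\mu\ne0\text{ and }\nu>3,\\ \gamma+2\mu&\text{if }\mu\ne0\text{ and }\nu=3.\end{cases} \]
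The first two values are nonzero. Hence $v\ne1$, $\nu=3$ and $\gamma=-2\mu$, which is \eqref{LW}.
\end{proof}

\section{The numerical radius threshold}

\subsection*{The balanced case}

\begin{theo}\label{balanced}
Let $A,B\in\mathcal M_n(\C)$. If $r(A)\le1/2$ and $r(B)\le1/2$, then $\mathcal S(A,B)$ is Lyapunov stable.
\end{theo}

\begin{proof}
By Theorem~\ref{rigid}, neither $G$ nor $H$ has a dispersive branch. Apply Proposition~\ref{thomee} and Lemma~\ref{reduce}(b).
\end{proof}

\begin{ex}
For any matrix $A$, the maximum of $\rho(z_1A+z_2A^*)$ over $\T^2$ is $2r(A)$. Combining Theorem~\ref{balanced} with \cite[Theorems~5.1 and~5.3]{BM1}, we find that $\mathcal S(A,A^*)$ is asymptotically stable if $r(A)<1/2$, Lyapunov but not asymptotically stable if $r(A)=1/2$, and unstable if $r(A)>1/2$. For normal $A$, this is Example~1 of \cite{BM1}.
\end{ex}

The bound provided by Theorem~\ref{balanced} cannot be made uniform, even for $3\times3$ matrices.

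\begin{theo}\label{quarter}
For every $(A,B)\in\K_n(a)$ we have $\Gamma_N(A,B)\le CN^{1/4}$, where $C$ depends only on $a$. If $n\ge3$, then
\[ \sup_{(A,B)\in\K_n(1/2)}\Gamma_N(A,B)\asymp N^{1/4}. \]
\end{theo}

\begin{proof}
The upper bound follows from Lemma~\ref{reduce}(b) and Proposition~\ref{sublevel}, with $\beta=0$ and $M=2\pi$.

For the lower bound we may take $n=3$, since zero rows and columns can be added. Let
\[ S_\varepsilon=\begin{bmatrix}0&0&0\\2^{-1/2}&\varepsilon&0\\-2\varepsilon&2^{-1/2}&0\end{bmatrix},\qquad B=S_0^*. \]
For $z\in\T$, the matrix $\re(zS_0)$ has eigenvalues $0,\pm1/2$, and $x=\frac12(\bar z,\sqrt2,z)^T$ is a unit eigenvector for $1/2$. The number $\langle z(S_\varepsilon-S_0)x,x\rangle=\varepsilon(z-\bar z)/2$ is purely imaginary. So the largest eigenvalue of $\re(zS_\varepsilon)$ is $1/2+O(\varepsilon^2)$, uniformly in $z$. Thus $r(B)=1/2$ and $r(S_\varepsilon)=1/2+O(\varepsilon^2)$.

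For large $m$, take $\varepsilon=m^{-1/2}$ and $A=(1-C_0/m)S_\varepsilon$, with a fixed $C_0$ so large that $r(A)\le1/2$. A direct calculation gives
\[ \det(I-zS_\varepsilon-wB)=1-z(w+\varepsilon-\varepsilon w^2). \]
Hence $G(w)$ has at most one nonzero eigenvalue, and
\[ \tr G(e^{\ii y})^m=(1-C_0/m)^m\,e^{\ii my}\,(1-2\ii\varepsilon\sin y)^m. \]
Uniformly in $m$, the modulus of this function is bounded above and below and has a bounded derivative. Its phase has second derivative $2m^{1/2}\sin y+O(m^{-1/2})$. Multiplying by a fixed cutoff supported in $(\pi/4,3\pi/4)$ and applying Lemma~\ref{fourier}(b), we get $\|G^m\|_W\ge cm^{1/4}$. Lemma~\ref{reduce}(b), with $m$ a small multiple of $N$, completes the proof.
\end{proof}

\subsection*{The unbalanced case}

When $a\ne b$, the two tangents in the proof of Theorem~\ref{rigid} cannot cancel. The next lemma makes this quantitative, uniformly over the class.

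\begin{lem}\label{threewaves}
Let $a\ne b$ and $(A,B)\in\K_n(a)$. Then $|E(\varepsilon)|\le C\varepsilon^{1/4}$ for all $\varepsilon>0$. The constant depends only on $n$ and $a$, and is uniform for $a$ in compact subsets of $(0,1)\setminus\{1/2\}$.
\end{lem}

\begin{proof}
We may assume that $\varepsilon$ is small. Cover the product of $\T^2$ and the unit sphere of $\C^n$ by finitely many cells, depending only on $n$, with two properties. In each cell $z=(e^{\ii\alpha},e^{\ii\beta})$, with $\alpha$ and $\beta$ confined to intervals of length one. Also, any two vectors from the same cell satisfy $|\langle x,x'\rangle|\ge1/2$.

Take two $\varepsilon$-waves in one cell, and put $p=\tan\frac{\alpha-\alpha'}2$ and $q=\tan\frac{\beta-\beta'}2$. By \eqref{diag}, the vectors $e_l$ and $e_l'$ are $O(\sqrt\varepsilon)$. So \eqref{polar} gives
\[ |ap+bq|\le C\varepsilon+C\sqrt\varepsilon\,(|p|+|q|). \]
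For small $\varepsilon$, it follows that
\begin{equation}\label{pq}
|p+vq|\le C\sqrt\varepsilon\,|q|\qquad\text{whenever }|q|\ge\sqrt\varepsilon.
\end{equation}

Suppose that one cell contains three $\varepsilon$-waves with $\beta_1<\beta_2<\beta_3$, and that both gaps are at least $D\varepsilon^{1/4}$, where $D\ge2$. Let $(p_j,q_j)$, $j=1,2,3$, be the tangents for the ordered pairs of waves $(2,1)$, $(3,2)$ and $(1,3)$. The three angles in each family sum to zero, so
\[ p_1+p_2+p_3=p_1p_2p_3,\qquad q_1+q_2+q_3=q_1q_2q_3. \]
Since $|q_3|\ge q_1,q_2$, summing \eqref{pq} gives $|p_1p_2p_3+vq_1q_2q_3|\le C\sqrt\varepsilon\,|q_3|$. On the other hand, \eqref{pq} also gives
\[ p_1p_2p_3+vq_1q_2q_3=q_1q_2q_3\bigl(v-v^3+O(\sqrt\varepsilon)\bigr). \]
As $v\ne1$, we obtain $q_1q_2\le C\sqrt\varepsilon$, with $C$ independent of $D$. But $q_1q_2\ge D^2\sqrt\varepsilon/4$, which is a contradiction for a sufficiently large constant $D$.

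Consequently, the values of $\beta$ coming from one cell lie in two intervals of length $2D\varepsilon^{1/4}$. Summing over the cells proves the lemma.
\end{proof}

\begin{theo}\label{unbalanced}
Let $0<a<1$ and $a\ne1/2$.
\begin{enumerate}
\item[(a)] Every $(A,B)\in\K_n(a)$ satisfies $\Gamma_N(A,B)\le CN^{1/8}$, where $C$ depends only on $n$ and $a$.
\item[(b)] For such a pair, $\mathcal S(A,B)$ is unstable if and only if $G$ or $H$ has a dispersive branch. In that case $\Gamma_N(A,B)\asymp N^{1/8}$.
\item[(c)] There are real $2\times2$ matrices with $r(A)=a$ and $r(B)=b$ for which $\mathcal S(A,B)$ is unstable.
\end{enumerate}
\end{theo}

\begin{proof}
\textit{(a)} Combine Lemma~\ref{threewaves}, Proposition~\ref{sublevel} with $\beta=1/4$, and Lemma~\ref{reduce}(b).

\medskip

\noindent\textit{(b)} If there is no dispersive branch, the system is Lyapunov stable by Proposition~\ref{thomee} and Lemma~\ref{reduce}(b). Otherwise, by symmetry, we may assume that $G$ has one. By Theorem~\ref{rigid} it satisfies \eqref{disp} with $\nu=3$.

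Fix a nonzero $\chi\in C_c^\infty(1,2)$, and put $h=m^{-1/4}$ for large $m$. The eigenvector of the branch satisfies $\|dx/dy\|\le C/y$, so Lemma~\ref{fourier}(a) gives $\|\chi(y/h)x(y)\|_W\le C$. Since
\[ \chi(y/h)\lambda(y)^m=x(0)^*\,G(w_0e^{\ii y})^m\,\chi(y/h)x(y), \]
we have $\|\chi(y/h)\lambda^m\|_W\le C\|G^m\|_W$.

The series for $\phi$ may be differentiated term by term. On $[h,2h]$ this gives
\[ m\re\phi=O(1),\qquad m\re\phi'=O(1/h),\qquad m|\im\phi''|\ge cmh. \]
Thus $f=\chi(y/h)e^{-m\re\phi}$ satisfies $\|f\|_2^2\ge ch$ and $\|f'\|_1\le C$. By Lemma~\ref{fourier}(b),
\[ \|G^m\|_W\ge c\,(mh)^{1/2}h=cm^{1/8}. \]
Lemma~\ref{reduce}(b) and part (a) now give $\Gamma_N\asymp N^{1/8}$.

\medskip

\noindent\textit{(c)} By symmetry, assume $a<b$. Put $s=a/b$ and
\[ A=\begin{bmatrix}0&2a\\0&0\end{bmatrix},\qquad B=b\begin{bmatrix}1-s^2&s^2-s\\s^2+s&1-s^2\end{bmatrix}. \]
Then $r(A)=a$. The largest eigenvalue of $\re(e^{\ii t}B/b)$ is
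\[ (1-s^2)\cos t+\sqrt{s^4\cos^2t+s^2\sin^2t}. \]
It is at most one, with equality at $t=0$, because
\[ \bigl(1-(1-s^2)\cos t\bigr)^2-s^4\cos^2t-s^2\sin^2t=(1-s^2)(1-\cos t)^2. \]
Hence $r(B)=b$.

The matrix $G(w)$ has rank one, so its trace is an eigenvalue. Using $b=1/(1+s)$, we find that this trace is
\[ \lambda=\frac{2s^2w}{(1+s)-2(1-s^2)w+(1-s)w^2}. \]
For $w=e^{\ii y}$, this reads
\begin{equation}\label{LWsymbol}
1/\lambda=1-\ii v\sin y-v^2(1-\cos y).
\end{equation}
Expanding at $y=0$ gives \eqref{LW} with $\lambda_0=1$. The branch is dispersive, and part (b) applies.
\end{proof}

\begin{rem}
The right side of \eqref{LWsymbol} is the amplification factor of the Lax--Wendroff scheme \cite{LW} with Courant number $v$. For $v>1$ its modulus is at least one, so the inverse scheme is stable in $\ell^2$. By Theorem~\ref{rigid}, every dispersive branch in $\K_n(a)$ agrees with this inverse scheme to third order, up to unimodular rescaling.
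\end{rem}

\section{Operator radius conditions}

\subsection*{Matrices of a fixed size}

An arbitrarily small step from the numerical radius toward the norm, for one of the two matrices, removes the instability. It also gives a bound that is uniform for each matrix size.

\begin{theo}\label{fixedsize}
Let $1\le\tau<2$ and $A,B\in\mathcal M_n(\C)$. If $r_\tau(A)\le a$ and $r(B)\le b$, then
\[ \sup_N\Gamma_N(A,B)\le C\sqrt n\,(2-\tau)^{-1/4}, \]
where $C$ depends only on $a$.
\end{theo}

\begin{proof}
Let $(z,x)$ be an $\varepsilon$-wave with $\varepsilon\le1$. Put $\eta=\sqrt{\varepsilon/\delta}$ and $L_l=a_lI-z_lA_l$. Then $L(z)=L_1+L_2$ and $0\le\re L_l\le2I$. Hence $\langle(\re L_l)x,x\rangle\le\varepsilon$ and $\|(\re L_l)x\|\le\sqrt{2\varepsilon}$.

By \eqref{tau2}, $\|L_1x\|\le\sqrt2\,\eta$, and so $\|L_2x\|\le\sqrt2\,\eta+\varepsilon$. Since $L_l^*=2\re L_l-L_l$, we have
\[ \|L_lx\|\le3\eta,\qquad\|L_l^*x\|\le6\eta\qquad(l=1,2). \]
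If $(z',x')$ is a second $\varepsilon$-wave, with matrices $L_l'$, then
\begin{equation}\label{orth}
a_l\,|z_l-z_l'|\,|\langle x,x'\rangle|=\bigl|\overline{z_l}\langle L_lx,x'\rangle-\overline{z_l'}\langle x,(L_l')^*x'\rangle\bigr|\le9\eta.
\end{equation}

Choose a maximal subset of $E(\varepsilon)$ whose points are at least $\eta$ apart in arc length. Let it have $k$ points, and let $Y$ be the Gram matrix of corresponding wave vectors. By \eqref{orth}, the squared moduli in each row of $Y$ sum to at most $1+C\sum_{j\ge1}j^{-2}$. Since $Y$ has rank at most $n$,
\[ k^2=(\tr Y)^2\le n\tr Y^2\le Cnk. \]
Thus $|E(\varepsilon)|\le Cn\delta^{-1/2}\varepsilon^{1/2}$. This bound is trivial for $\varepsilon>1$.

The same estimate holds for nearby reweighted pairs, and also for the coordinate $z_1$ in place of $z_2$. We apply Proposition~\ref{sublevel} with $\beta=1/2$ to $G$ and $H$, and then Lemma~\ref{reduce}(b).
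\end{proof}

\begin{rem}
For $a=1/2$ and $n\ge3$, the power of $2-\tau$ is sharp. Indeed, \eqref{tau1} and $\|S\|\le2r(S)$ show that $r(S)\le s:=\tau/(2+2\delta)$ implies $r_\tau(S)\le1$. For small $\delta$, take $m=\lfloor1/\delta\rfloor$ in the proof of Theorem~\ref{quarter}, and replace $A$ by $sA$. This multiplies $G^m$ by $s^m\ge c$, so $\sup_N\Gamma_N\ge c\delta^{-1/4}$.
\end{rem}

\subsection*{Matrices of arbitrary size}

Let $\Gamma_N^*(\tau,a)$ be the supremum of $\Gamma_N(A,B)$ over all $n$ and all $A,B\in\mathcal M_n(\C)$ with $r_\tau(A)\le a$ and $r_\tau(B)\le b$. Put
\[ \gamma(\tau)=\frac{1-\sqrt{2-\tau}}4. \]
For $p=(p_1,p_2)\in\Z_{\ge0}^2$, write
\[ |p|=p_1+p_2,\qquad X(p)=bp_1-ap_2,\qquad p^{(1)}=p+(1,0),\qquad p^{(2)}=p+(0,1). \]
The step from $p$ to $p^{(l)}$ changes $X$ by $D_l$, where $D_1=b$ and $D_2=-a$. Note that
\begin{equation}\label{moments}
\sum_la_lD_l=0,\qquad\sum_la_lD_l^2=ab.
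\end{equation}
In the next two propositions $1<\tau<2$, and the constants may depend on $a$ and $\tau$ but not on $n$.

The upper bound is an energy estimate with exponential weights, in the spirit of Davies's method for heat kernels \cite{Da}.

\begin{Prop}\label{upper}
For every $\gamma'>\gamma(\tau)$ there is a constant $C$ such that $\Gamma_N^*(\tau,a)\le CN^{\gamma'}$.
\end{Prop}

\begin{proof}
\textit{Step 1: a local inequality.} Let $S_l=A_l/a_l$. By \eqref{tau1} and Lemma~\ref{ando}, there are $U,V$ with $U^*U+V^*V=\tau I-\delta S_l^*S_l$ and $V^*U=\theta S_l$. Put
\[ P_l=U^*U+\delta S_l^*S_l=\tau I-V^*V, \]
so that $0\le P_l\le\tau I$. For vectors $x,x'$ and real numbers $f,t$,
\begin{align*}
2\theta e^{-f}\re\langle S_lx',x\rangle&\le e^{-2f}\|Ux'\|^2+\|Vx\|^2,\\
2\delta te^{-f}\re\langle S_lx',x\rangle&\le\delta e^{-2f}\|S_lx'\|^2+\delta t^2\|x\|^2.
\end{align*}
Add these with $t=1+(e^h-1)/\delta$. For all real $f$ and $h$, we obtain
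\begin{equation}\label{local}
2e^{h-f}\re\langle S_lx',x\rangle\le e^{-2f}\langle P_lx',x'\rangle-\langle P_lx,x\rangle+2e^h\Bigl(1+\frac{\cosh h-1}\delta\Bigr)\|x\|^2.
\end{equation}

Fix $1\le i,j\le N$ and a solution whose boundary vectors have norm at most one. Write $x(p)=x_{i-p_1,j-p_2}$, so that $x(p)=\sum_la_lS_lx(p^{(l)})$ for $p_1<i$ and $p_2<j$. Given real functions $\psi,\psi_1,\psi_2$ on the lattice, set
\[ f_l=\psi_l(p^{(l)})-\psi_l(p),\qquad h_l=\psi_l(p^{(l)})+\psi_l(p)-2\psi(p), \]
\[ F_l(p)=a_le^{-2\psi_l(p)}\langle P_lx(p),x(p)\rangle,\qquad\Sigma(p)=\sum_la_le^{f_l}\Bigl(1+\frac{\cosh h_l-1}\delta\Bigr). \]
Apply \eqref{local} to $x=x(p)$ and $x'=x(p^{(l)})$, multiply by $a_le^{-2\psi_l(p)}$, and sum over $l$. The result is
\begin{equation}\label{flux}
2e^{-2\psi(p)}\bigl(1-\Sigma(p)\bigr)\|x(p)\|^2\le\sum_l\bigl(F_l(p^{(l)})-F_l(p)\bigr).
\end{equation}

\textit{Step 2: weights with $\Sigma<1$.} Fix $0<\kappa'<\kappa<\sqrt\delta/4$. For a small $\varepsilon>0$, let
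\[ g(u)=\varepsilon\tanh(u/\varepsilon),\qquad\Psi(u)=\frac1{2ab}\int_0^ug(s)\,ds,\qquad\Theta(u)=u\Psi'(u)-\Psi(u). \]
Then, with $C$ independent of $\varepsilon$,
\begin{equation}\label{Theta}
\frac{g^2}{4ab}\le\Theta\le Cg^2.
\end{equation}
The first inequality follows from $2ab\,\Theta(u)=\int_0^usg'(s)\,ds$ and $|s|\ge|g(s)|$. The second holds because $(t\tanh t-\log\cosh t)/\tanh^2t$ is bounded.

For a large integer $m_0$, put $m=|p|+m_0$ and $u=X(p)/m\in[-1,1]$. Define
\[ \psi=m\Psi(u)+\kappa'\log m,\qquad\psi_l=\psi-\Bigl(\kappa+\frac14\Bigr)\frac{D_l\,g(u)}{ab}. \]
The step to $p^{(l)}$ changes $u$ by $(D_l-u)/(m+1)$. It therefore changes $m\Psi(u)$ by
\[ \Psi(u)+(D_l-u)\Psi'(u)+\frac{(D_l-u)^2}{2m}\Psi''(u)+O_\varepsilon(m^{-2}). \]
Since $\Psi''(0)=1/(2ab)$, $g'(0)=1$ and $u=O_\varepsilon(|g|)$, we find
\begin{align*}
f_l&=\frac{D_lg}{2ab}-\Theta+\frac1m\Bigl(\kappa'-\frac{\kappa D_l^2}{ab}\Bigr)+O_\varepsilon\Bigl(\frac{|g|}m+\frac1{m^2}\Bigr),\\
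h_l&=-\frac{2\kappa D_lg}{ab}-\Theta+O_\varepsilon\Bigl(\frac1m\Bigr).
\end{align*}
Expanding $\Sigma$ and using \eqref{moments} and \eqref{Theta} gives
\[ \Sigma\le1-\Bigl(1-\frac{16\kappa^2}\delta\Bigr)\frac{g^2}{8ab}-\frac{\kappa-\kappa'}m+C|g|^3+C_\varepsilon\Bigl(\frac{|g|}m+\frac1{m^2}\Bigr), \]
with $C$ independent of $\varepsilon$. Here $16\kappa^2<\delta$ and $|g|\le\varepsilon$. Choosing first $\varepsilon$ small and then $m_0$ large, we get $\Sigma(p)\le1-(\kappa-\kappa')/(2m)$ for all $p$.

\textit{Step 3: summation.} Sum \eqref{flux} over $p_1<i$ and $p_2<j$, and keep only the term $p=0$ on the left. The right side telescopes. Since $F_l\ge0$ and $\psi_l-\psi$ is bounded,
\[ \|x_{i,j}\|^2\le C\sum_{k\ge0}e^{-2\psi(i,k)}+C\sum_{k\ge0}e^{-2\psi(k,j)}. \]
We have $\Psi(u)\ge cu^2$ on $[-1,1]$. At $p=(i,k)$ we also have $X=bi-ak$ and $i\le m\le C(i+|X|)$. So the first sum is at most
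\[ i^{-2\kappa'}\sum_{k\ge0}\exp\Bigl(-\frac{c(bi-ak)^2}{i+|bi-ak|}\Bigr)\le Ci^{1/2-2\kappa'}. \]
The second sum is similar. Hence $\Gamma_N^*\le CN^{1/4-\kappa'}$, and $\kappa'$ may be arbitrarily close to $\sqrt\delta/4$.
\end{proof}

For the lower bound we use weighted shifts on a square grid. The solution is then a sum over lattice paths, which we estimate by the usual combination of a change of measure and Jensen's inequality.

\begin{Prop}\label{lower}
We have $\Gamma_N^*(\tau,a)\ge cN^{\gamma(\tau)}$ for all $N\ge1$.
\end{Prop}

\begin{proof}
\textit{Step 1: admissible shifts.} For real $d$, put $\xi=e^{d-d^2/\theta}$ and $\eta=e^{-d-d^2/\theta}$. We claim that
\begin{equation}\label{form}
\delta\eta^2s^2+2\theta\eta st\le s^2+(\tau-\xi^2)t^2\qquad(s,t\in\R).
\end{equation}
The difference of the two sides is a quadratic form. Its first coefficient is $1-\delta\eta^2\ge1-(1-\theta)e^{\theta/2}>0$. As $\theta^2+\delta\tau=1$, its determinant is $\tau+\delta\varrho^2-2\varrho\cosh2d$, where $\varrho=e^{-2d^2/\theta}$. Now $\cosh2d\le e^{2d^2}=\varrho^{-\theta}$, and $2\varrho^\delta\le\delta\varrho^2+\tau$ by the weighted arithmetic--geometric mean inequality. So the determinant is nonnegative, which proves the claim.

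Let $\Omega=\{0,\dots,N\}^2$, and let $(\mathbf e_p)$ be the standard basis of $\C^\Omega$. Given functions $d_1,d_2:\Omega\to\R$, form $\xi_l$ and $\eta_l$ as above, and define
\[ S_l\mathbf e_{p^{(l)}}=\omega_l(p)\,\mathbf e_p,\qquad\omega_l(p)=\xi_l(p^{(l)})\,\eta_l(p)\qquad(p,p^{(l)}\in\Omega), \]
with $S_l\mathbf e_p=0$ if $p_l=0$. For $x\in\C^\Omega$, apply \eqref{form} with $d=d_l(p)$, $t=|x_p|$ and $s=\xi_l(p^{(l)})|x_{p^{(l)}}|$, taking $s=0$ if $p^{(l)}\notin\Omega$. Summing over $p$ gives \eqref{tau1}. Thus $A_l=a_lS_l$ satisfies $r_\tau(A_l)\le a_l$.

We choose
\[ \sigma=\delta^{-1/2},\qquad\kappa=\frac{\theta\sigma}4,\qquad d_l(p)=\frac{\kappa D_l\,u(p)}{ab}, \]
where $u(p)=X(p)/|p|$ for $0<|p|<N$, and $u(p)=0$ otherwise. Prescribe $x_{i,j}=\mathbf e_{(N-i,N-j)}$ on the axes, for indices up to $N$. The solution is then $x_{i,j}=Z(p)\mathbf e_p$ with $p=(N-i,N-j)$, where
\[ Z(p)=\sum_la_l\omega_l(p)Z(p^{(l)})\quad(|p|<N),\qquad Z(p)=1\quad(|p|\ge N). \]
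Therefore $\Gamma_N\ge Z(0)$. Moreover, $Z(0)$ is the sum, over all lattice paths of $N$ steps from $0$, of the product of the factors $a_l\omega_l$ along the path.

\textit{Step 2: a random path.} Let $\beta=(\sigma-1)/2>0$, and let $\zeta(u)$ be the point of $[-ab/2,ab/2]$ nearest to $\beta u$. Consider the random path from $0$ that steps from $p$ to $p^{(l)}$ with probability $\pi_l$, where
\[ \pi_1=a-\zeta(u(p)),\qquad\pi_2=b+\zeta(u(p)). \]
By Jensen's inequality,
\begin{equation}\label{jensen}
\log Z(0)\ge\E\sum_{\text{steps}}\Bigl(\log\omega_l-\log\frac{\pi_l}{a_l}\Bigr).
\end{equation}

For $1\le m<N$, let $X_m$ be the value of $X$ after $m$ steps, and let $u_m=X_m/m$. The next increment $D$ satisfies $|D|\le1$. Its conditional mean is $-\zeta(u_m)=-\beta u_m+O(u_m^2)$, and its conditional second moment is $ab+O(|u_m|)$. Since $X_m\zeta(u_m)\ge0$, induction gives $\E X_m^2\le m$ and $\E X_m^4\le Cm^2$. Consequently,
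\[ \E X_{m+1}^2=(1-2\beta/m)\,\E X_m^2+ab+O(m^{-1/2}). \]
The sequence $abm/\sigma$ solves this recursion without the error term, and $|1-2\beta/m|\le1$ for $m\ge\beta$. Hence
\begin{equation}\label{variance}
\E u_m^2=\frac{ab}{\sigma m}+O(m^{-3/2}),\qquad\E|u_m|^3=O(m^{-3/2}).
\end{equation}

\textit{Step 3: the gain per step.} The first and last steps contribute $O(1)$ to \eqref{jensen}. For $1\le m\le N-2$ we have $u_{m+1}-u_m=(D-u_m)/(m+1)$, so the step from time $m$ has
\[ \log\omega_l=\frac{\kappa D(D-u_m)}{ab(m+1)}-\frac{\kappa^2D^2(u_m^2+u_{m+1}^2)}{\theta a^2b^2}. \]
Also $\sum_l\pi_l\log(\pi_l/a_l)=\beta^2u_m^2/(2ab)+O(|u_m|^3)$. The conditional mean of the corresponding term of \eqref{jensen} is therefore
\[ \frac\kappa m-\Bigl(\frac{2\kappa^2}\theta+\frac{\beta^2}2\Bigr)\frac{u_m^2}{ab}+O\Bigl(|u_m|^3+\frac{|u_m|}m+\frac1{m^2}\Bigr). \]
By \eqref{variance}, its expectation is
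\[ \frac1m\Bigl(\kappa-\frac{2\kappa^2}{\theta\sigma}-\frac{\beta^2}{2\sigma}\Bigr)+O(m^{-3/2}). \]
The expression in parentheses equals $(2-\delta\sigma-1/\sigma)/8=\gamma(\tau)$. Summing over $m$ gives $\log Z(0)\ge\gamma(\tau)\log N-C$.
\end{proof}

\begin{theo}\label{anysize}
For $0<a<1$ and $1\le\tau\le2$,
\[ \lim_{N\to\infty}\frac{\log\Gamma_N^*(\tau,a)}{\log N}=\frac{1-\sqrt{2-\tau}}4. \]
\end{theo}

\begin{proof}
For $1<\tau<2$, combine Propositions~\ref{upper} and~\ref{lower}. For $\tau=1$, the triangle inequality and induction give $\Gamma_N^*\le1$, with equality for the scalars $A=a$ and $B=b$. For $\tau=2$, the upper bound is in Theorem~\ref{quarter}. The lower bound follows from $r\le r_\tau$ on letting $\tau\uparrow2$ in Proposition~\ref{lower}.
\end{proof}

\section{Concluding remarks and future directions}

Each bound $r_\tau(A)\le1$ controls the powers of one matrix independently of its size. For the doubly indexed system, Theorem~\ref{anysize} shows that only the norm keeps this property at the threshold. In particular, for $\tau>1$ the bound in Theorem~\ref{fixedsize} must depend on $n$. For $\tau=2$ and $a\ne b$, the matrix size affects the exponent itself: it is $1/8$ for each fixed $n\ge2$, and $1/4$ over all sizes.

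Three quantitative questions remain. We have not determined the order of $\sup\Gamma_N$ over $\K_2(1/2)$, although every system in this class is Lyapunov stable. We do not know the best dependence on $n$ in Theorems~\ref{unbalanced}(a) and~\ref{fixedsize}. Finally, Theorem~\ref{anysize} identifies only the exponent, and it would be of interest to know whether $\Gamma_N^*(\tau,a)\asymp N^{\gamma(\tau)}$ in all cases.

\end{document}
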